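# Attraction to strict local maximizers in inertial proximal alternating minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider proximal alternating minimization with constant step sizes and a constant inertial parameter $0<|\theta|<1/2$, applied to a function $L(x,y)$ that is bounded below and has a locally Lipschitz gradient. For negative $\theta$ and equal step sizes, a theorem of Zhang and He shows under a Kurdyka-Łojasiewicz assumption that bounded sequences converge to critical points. We prove that, for every $0<|\theta|<1/2$, the limit can be a strict local *maximizer* for an open set of initial pairs, even when $L$ is a coercive semialgebraic function on the plane.

We also find an explicit number $K_*$ with the following property: almost every initial pair avoids all strict local maximizers near which the normalized subproblems have curvature at most $K<K_*$. For $\theta>0$ this threshold is exact. For $\theta<0$ it is optimal up to a factor $25/16$, and it is exact if $\theta\ge-1/5$ and no lower curvature bound is imposed.

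**Keywords:** nonconvex optimization; proximal alternating minimization; inertia; local maximizers; Kurdyka-Łojasiewicz inequality; counterexample

## 1 Introduction

Many models in data analysis lead to a problem with two blocks of variables,

$$\min_{x\in\mathbb R^n,\ y\in\mathbb R^m} L(x,y),\qquad L(x,y)=f(x)+R(x,y)+g(y),\tag{1}$$

where $R$ is smooth. Attouch, Bolte, Redont and Soubeyran [1] analyzed proximal alternating minimization for (1) by means of the Kurdyka-Łojasiewicz (KL) inequality. With step sizes $\lambda,\mu>0$ and inertial parameter $\theta$, the inertial form of their method generates points $z_k=(x_k,y_k)$ from an initial pair $(z_{-1},z_0)$ by

$$x_{k+1}\in\operatorname*{argmin}_x\Big\{L(x,y_k)+\frac1{2\lambda}\|x-x_k-\theta(x_k-x_{k-1})\|^2\Big\},\tag{2}$$

$$y_{k+1}\in\operatorname*{argmin}_y\Big\{L(x_{k+1},y)+\frac1{2\mu}\|y-y_k-\theta(y_k-y_{k-1})\|^2\Big\}.\tag{3}$$

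The usual sign is $\theta>0$; see [2, 3] for linearized schemes. Zhang and He [4] instead add $\alpha\langle x,x_k-x_{k-1}\rangle$ and $\beta\langle y,y_k-y_{k-1}\rangle$, with $\alpha,\beta\ge0$, to the proximal subproblems. For constant parameters with $\alpha\lambda=\beta\mu$, this is (2)-(3) with $\theta=-\alpha\lambda\le0$. When $\lambda=\mu$, their parameter condition reads $|\theta|<1/2$. They prove that bounded sequences converge to critical points, provided that

$$H(z,z')=L(z)+m_1\|z-z'\|^2\tag{4}$$

is a KL function, where $m_1>0$ depends on the parameters.

We ask whether "critical point" can be improved. The least one could hope for is that a typical limit is not a strict local maximizer. This is true for $\theta=0$ and smooth $L$. The values are then nonincreasing, so such a limit must be reached in finitely many steps, and the optimality conditions force the sequence to have started there. Inertia destroys this argument.

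Strict saddle points of $C^2$ functions are avoided almost surely, under step size conditions, by first-order methods [5, 6], proximal alternating minimization [7] and momentum methods [8–10]. These results rest on center-stable manifold theory. Josz, Lai and Li [10] observe that, because momentum is not monotone, their theorem needs a hypothesis on the Hessian at local maximizers. On the negative side, Davis and Drusvyatskiy [11] give a $C^1$ function with a saddle point that attracts gradient descent from a cone, and stochastic gradient noise can cause convergence to local maximizers [12]. We know of no earlier result on local maximizers for (2)-(3) at the regularity assumed in [4], where $\nabla R$ is only locally Lipschitz.

We take $f=g=0$ and use the following assumptions.

- (A1) $L$ is bounded below, and $\nabla L$ is Lipschitz on bounded sets.
- (A2) $0\le\kappa<1$, $K>\kappa$ and $0<|\theta|<(1+\kappa)/2$.
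- (A3) Near a given point $z^*$, the partial functions $\phi=\lambda L(\cdot,y)+\frac12\|\cdot\|^2$ and $\phi=\mu L(x,\cdot)+\frac12\|\cdot\|^2$ are such that $\phi-\frac K2\|\cdot\|^2$ is concave and, if $\kappa>0$, $\phi-\frac\kappa2\|\cdot\|^2$ is convex.

For $\kappa=0$ no convexity is required, and (A2) allows the whole range $0<|\theta|<1/2$. Define $q\in(0,1)$ and $K_*$ by

$$\kappa q^3+q^2=|\theta|(1+q),\qquad K_*=\frac{|\theta|}{q^4}.\tag{5}$$

The root exists and is unique, since $q^2(1+\kappa q)/(1+q)$ increases from $0$ to $(1+\kappa)/2$ on $[0,1]$. Under (A1)-(A3) we prove the following.

1. If $K<K_*$, almost every initial pair avoids strict local maximizers (Theorem 3.1).
2. If $K>K_*$, a strict local maximizer can attract an open set of initial pairs, provided that $\theta>0$, or that $\kappa=0$ and $-1/5\le\theta<0$. In the remaining cases this holds for $K>\frac{25}{16}K_*$ (Theorem 3.2).
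3. If $\kappa=0$ and $K>2(1+\theta)^2/|\theta|$, the example can be taken semialgebraic (Theorem 3.2).

All the examples are planar, coercive and $C^2$ except at the maximizer, and (4) is a KL function for each of them. The attracted set can be made to contain any prescribed compact set of initial pairs with $y_0\ne0$, including pairs with $z_{-1}=z_0$.

The threshold comes from comparing two rates. A sequence can climb to a maximizer only by converging at least as fast as $q^{2k}$, while the curvature bound limits how fast the iteration can contract volume. For the converse, we change the Hessian along one climbing trajectory until it becomes stable. Changing derivatives along an orbit without moving the orbit is an idea familiar from Franks' lemma [13]. The mixed derivatives are chosen periodically, in the spirit of pole assignment by periodic feedback [14].

Section 2 collects the tools, Section 3 contains the theorems and their proofs, and Section 4 concludes.

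## 2 Preliminaries

We write $B(z,r)$ for a closed ball and $|E|$ for the outer Lebesgue measure of a set $E$.

**Definition 2.1** (see [1]) A $C^1$ function $F$ has the *KL property* at $\bar z$ if there is a continuous concave $\varphi:[0,\eta)\to[0,\infty)$, with $\varphi(0)=0$ and a continuous positive derivative on $(0,\eta)$, such that

$$\varphi'(F(z)-F(\bar z))\,\|\nabla F(z)\|\ge1$$

for all $z$ near $\bar z$ with $F(\bar z)<F(z)<F(\bar z)+\eta$. A *KL function* has this property at every point.

The property holds at noncritical points, and at points near which $F$ agrees with a semialgebraic function [1]. The next lemma is a consequence of Rademacher's theorem and the area formula [15].

**Lemma 2.1** *Let $G:\mathbb R^d\to\mathbb R^d$ be locally Lipschitz. Then $G$ maps null sets to null sets. If $Z$ is closed and $|\det DG|\le C$ almost everywhere on $Z$, then $|G(E)|\le C|E|$ for all $E\subset Z$.*

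We also use a standard slowly varying cutoff.

**Lemma 2.2** *For every $\epsilon>0$ there is a semialgebraic $C^2$ function $\chi:[0,\infty)\to[0,1]$, equal to $1$ near $0$ and to $0$ on $[1,\infty)$, with $|s\chi'(s)|+|s^2\chi''(s)|\le\epsilon$. If $G$ is $C^2$ on $\mathbb R^2\setminus\{0\}$, with $|G(z)|\le C\|z\|^2$ and $\|\nabla G(z)\|\le C\|z\|$, then*

$$\nabla^2\big[\chi(\|z\|/\varrho)G(z)\big]=\chi(\|z\|/\varrho)\nabla^2G(z)+O(C\epsilon),$$

*uniformly in $z\neq0$ and $\varrho>0$.*

*Proof* Fix a piecewise polynomial $C^2$ function $\chi_0$ with values in $[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Put $\chi(s)=M^{-1}\sum_{i=0}^{M-1}\chi_0(2^is)$. At each $s$, at most one summand has a nonzero first or second derivative, so a large $M$ works. The last assertion follows from the product rule. □

The following recurrence will be the linearization of the algorithm.

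**Lemma 2.3** *Let $K>0$ and $0<|\theta|<1$. There is a periodic real sequence $(b_j)$ such that every solution of*

$$K\delta_j+b_j\delta_{j-1}=(1+\theta)\delta_{j-2}-\theta\delta_{j-4},\qquad j\ge1,$$

*satisfies $\delta_j=O\big(j\,(|\theta|/K)^{j/4}\big)$.*

*Proof* Set $X_k=(\delta_{2k-1},\delta_{2k-3})^T$, $Y_k=(\delta_{2k},\delta_{2k-2})^T$, $\beta_k=-b_{2k+1}/K$ and $\beta_k'=-b_{2k+2}/K$. Then

$$X_{k+1}=QX_k+\beta_kEY_k,\qquad Y_{k+1}=QY_k+\beta'_kEX_{k+1},$$

where

$$Q=\begin{pmatrix}(1+\theta)/K&-\theta/K\\1&0\end{pmatrix},\qquad E=\begin{pmatrix}1&0\\0&0\end{pmatrix}.$$

The eigenvalues $\zeta_1,\zeta_2$ of $Q$ have product $\theta/K$. If $|\zeta_1|=|\zeta_2|$, take $b_j=0$.

Otherwise the eigenvalues are real, and we work in the eigenbasis $v_i=(\zeta_i,1)^T$. Since $Ev_l=\zeta_l(v_1-v_2)/(\zeta_1-\zeta_2)$, all entries of $E$ in this basis are nonzero. The vectors $\tilde X_k=Q^{-k}X_k$ and $\tilde Y_k=Q^{-k}Y_k$ satisfy

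$$\tilde X_{k+1}=\tilde X_k+\beta_kQ^{-k-1}EQ^k\,\tilde Y_k,\qquad \tilde Y_{k+1}=\tilde Y_k+\beta_k'Q^{-k-1}EQ^{k+1}\,\tilde X_{k+1}.$$

In each of these two families of matrices, the $(i,l)$ entry is a nonzero constant times $(\zeta_l/\zeta_i)^k$. The numbers $1,\zeta_1/\zeta_2,\zeta_2/\zeta_1$ are distinct. By Vandermonde's determinant, any three consecutive members of either family have a linear combination equal to $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.

Use only $\beta_k$ for $k=0,1,2$, only $\beta_k'$ for $k=3,4,5$, and only $\beta_k$ for $k=6,7,8$. We can then realize the successive maps

$$(\tilde X,\tilde Y)\mapsto(\tilde X+J\tilde Y,\tilde Y)\mapsto(\tilde X+J\tilde Y,-J\tilde X)\mapsto(J\tilde Y,-J\tilde X).$$

Thus $(X_9,Y_9)=(Q^9JY_0,-Q^9JX_0)$. Repeat the coefficients with period nine in $k$. Since $(Q^9J)^2=(\zeta_1\zeta_2)^9I$, two periods multiply the state by $-(\theta/K)^9$. This gives the estimate. □

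## 3 The behavior of the algorithm at local maximizers

We first prove the avoidance result. We then show how to stabilize a trajectory, and finally construct the examples.

Replacing $L$ by $L(\sqrt\lambda x,\sqrt\mu y)$, we assume in all proofs that $\lambda=\mu=1$. We number the block updates consecutively by setting $w_{2k-1}=x_k$ and $w_{2k}=y_k$. Let $[u,v]_j$ denote $(u,v)$ for odd $j$ and $(v,u)$ for even $j$. Then (2)-(3) says that $w_j$ minimizes

$$\psi_j(u)=L([u,w_{j-1}]_j)+\tfrac12\|u-c_j\|^2,\qquad c_j=(1+\theta)w_{j-2}-\theta w_{j-4},\qquad j\ge1.\tag{6}$$

Update $j$ moves from $p_{j-1}=[w_{j-2},w_{j-1}]_j$ to $p_j=[w_j,w_{j-1}]_j$. In particular, $p_{2k}=z_k$.

### 3.1 A rate estimate and the avoidance property

The first lemma needs neither the KL property nor the upper bound $K$.

**Lemma 3.1** *Assume (A1) and (A2). If a sequence generated by (2)-(3) converges to a local maximizer $z^*$ at which the convexity requirement in (A3) holds, then $\|z_k-z^*\|=O(q^{2k})$.*

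*Proof* We may assume $z^*=0$ and $L(0)=0$. Put

$$d_j=w_j-w_{j-2},\qquad e_j=w_j-c_j=d_j-\theta d_{j-2},\qquad D_j=-2L(p_j),$$

so that $D_j\to0$. For large $j$ and $u$ near $0$ we have $\psi_j(u)\ge\psi_j(w_j)+\frac\kappa2\|u-w_j\|^2$. Taking $u=w_{j-2}$ gives

$$D_j-D_{j-1}\ge\|e_j\|^2+\kappa\|d_j\|^2-\theta^2\|d_{j-2}\|^2.\tag{7}$$

Taking $u=w_j-e_j/(1-\kappa)$, and using $L\le0$ near the origin, gives

$$\|e_j\|^2\le(1-\kappa)D_j.\tag{8}$$

The right side of (7) is at least $(1+\kappa-|\theta|)\|d_j\|^2-|\theta|\|d_{j-2}\|^2$. Hence, by (A2), the tails $T_j=(\sum_{i\ge j}\|d_i\|^2)^{1/2}$ are finite.

Fix a large $j$, and write $A=|\theta|T_{j-1}$ and $B=T_{j+1}$. The triangle inequality in $\ell^2$ gives $\sum_{i>j}\|e_i\|^2\ge(A-B)^2$. Summing (7) over the indices greater than $j$ and using (8), we get

$$\|e_j\|^2\le(1-\kappa)\big(A^2-\kappa B^2-(A-B)^2\big).$$

It follows that $A\ge\kappa B$ and $\|e_j\|^2+(A-B)^2\le(A-\kappa B)^2$. Now $T_j$ and $|\theta|T_{j-2}$ are the lengths of the plane vectors $(\|d_j\|,B)$ and $(|\theta|\|d_{j-2}\|,A)$. Therefore $T_j-|\theta|T_{j-2}\le A-\kappa B$, that is,

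$$\kappa T_{j+1}+T_j\le|\theta|(T_{j-1}+T_{j-2}).\tag{9}$$

Let $V_j=\kappa T_{j+1}+(1+\kappa q)T_j+(|\theta|/q)T_{j-1}$. By (5), inequality (9) says that $V_j\le qV_{j-1}$. Thus $\|d_j\|\le T_j=O(q^j)$, and the claim follows by summation. □

**Theorem 3.1** (Avoidance) *Assume (A1), (A2) and $K<K_*$. The initial pairs $(z_{-1},z_0)$ from which some sequence generated by (2)-(3) converges to a strict local maximizer satisfying (A3) form a Lebesgue null set.*

*Proof* A function has at most countably many strict local maximizers. It suffices to treat one of them, which we place at the origin.

Let $N=n+m$, let $n_j$ be the dimension of the block $w_j$, and put $\mathbf w_j=(w_j,w_{j-1},w_{j-2},w_{j-3})\in\mathbb R^{2N}$. Define

$$\Gamma_j(u,v)=u+\nabla_uL([u,v]_j),\qquad G_j(u,v,a,b)=\Big(v,\,a,\,b,\,\frac{(1+\theta)a-\Gamma_j(u,v)}\theta\Big).$$

The maps $G_j$ are locally Lipschitz. The Fermat rule for (6) gives $\mathbf w_{j-1}=G_j(\mathbf w_j)$.

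Choose $\delta>0$ so that the bounds in (A3) hold on a neighborhood of $B(0,\delta)$. Let $Z_j$ be the closed set of points $(u,v,a,b)$ of norm at most $\delta$ for which $u$ minimizes $L([\cdot,v]_j)+\frac12\|\cdot-\Gamma_j(u,v)\|^2$. At a point of $Z_j$ where $G_j$ is differentiable, $D_u\Gamma_j$ is the Hessian of this function at its minimizer. Its eigenvalues therefore lie in $[0,K]$, and

$$|\det DG_j|=|\theta|^{-n_j}\det D_u\Gamma_j\le(K/|\theta|)^{n_j}.$$

Fix positive integers $J$ and $C$. Consider all generated sequences with $\|\mathbf w_i\|\le\min\{\delta,Cq^i\}$ for every $i\ge J$, and let $E_j$ be the set of their states $\mathbf w_j$. Then $E_{j-1}=G_j(E_j)$ for $j\ge1$, and $E_j\subset Z_j$ for $j\ge J$. Lemma 2.1 yields

$$|E_J|\le(K/|\theta|)^{Nk}\,|E_{J+2k}|=O\big((Kq^4/|\theta|)^{Nk}\big)\to0,\qquad k\to\infty.$$

Hence $E_J$ is null, and so is $E_0$. By Lemma 3.1, every sequence converging to the origin is covered by some choice of $J$ and $C$. □

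### 3.2 Stabilization of a climbing trajectory

In the constructions $n=m=1$, and (A2) is in force. Given a function $F$ and a reference sequence $(\bar w_j)$, we define $\bar p_j,\bar c_j,\bar\psi_j$ as in (6), with $F$ in place of $L$. We write $\Lambda_j=\{[u,\bar w_{j-1}]_j:u\in\mathbb R\}$ for the line through $\bar p_{j-1}$ and $\bar p_j$.

**Definition 3.1** A *model of ratio* $t\in(0,1)$ consists of a function $F:\mathbb R^2\to\mathbb R$ and numbers $\bar w_j$, $j\ge-3$, with $|\bar w_j|=t^j$, such that the following hold for some $\nu,\varrho>0$ and all $j\ge1$.

- (M1) $\nabla F$ is Lipschitz, $F$ is $C^2$ and locally semialgebraic off the origin, $F(0)=0$, and $F(z)\le-\nu\|z\|^2$.
- (M2) $F$ is a polynomial of degree at most two on $B(\bar p_j,\varrho t^j)$, and $F(\bar p_{j+2})=t^4F(\bar p_j)$.
- (M3) $\bar\psi_j(u)\ge\bar\psi_j(\bar w_j)+\nu(u-\bar w_j)^2$ for all $u$.
- (M4) Off the origin, $1+F_{xx}$ and $1+F_{yy}$ take values in a compact subset of $(\kappa,K)$ if $\kappa>0$, and of $(-\infty,K)$ if $\kappa=0$.

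The model is *stable* if every solution of

$$\bar\psi_j''(\bar w_j)\,\delta_j+F_{xy}(\bar p_j)\,\delta_{j-1}=(1+\theta)\delta_{j-2}-\theta\delta_{j-4},\qquad j\ge1,\tag{10}$$

is $O(t^j)$.

**Lemma 3.2** *Fix a stable model, an integer $i\ge0$ and $\eta>0$. If $(w_{i-3},\dots,w_i)$ is close enough to $(\bar w_{i-3},\dots,\bar w_i)$, then the subproblems (6) for $F$ with $j>i$ have unique solutions, and*

$$|w_j-\bar w_j|\le\eta t^j,\qquad j\ge i-3.\tag{11}$$

*If $L\ge F$, with equality at the resulting points $p_j$, $j>i$, then the subproblems for $L$ have the same unique solutions.*

*Proof* Since $\theta\ne0$ and $\bar\psi_j''(\bar w_j)\ge2\nu$, recurrence (10) can be solved in both directions. Let $(\delta_j)$ be the solution that equals $w_j-\bar w_j$ for $i-3\le j\le i$. Fix a small $\eta'\le\eta$. By stability and linearity, $|\delta_j|\le\eta't^j$ for all $j$ once these four values are small enough.

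Let $j>i$, and suppose that $w_l=\bar w_l+\delta_l$ for $i-3\le l<j$. By (M1), $|\psi_j'-\bar\psi_j'|\le C\eta't^j$ everywhere, with $C$ independent of $j$ and $\eta'$. By (M3),

$$\psi_j(u)-\psi_j(\bar w_j)\ge\nu(u-\bar w_j)^2-C\eta't^j|u-\bar w_j|.$$

So $\psi_j$ has a minimizer, and every minimizer $w_j$ lies within $C\eta't^j/\nu$ of $\bar w_j$. For small $\eta'$, the point $p_j$ lies inside the ball in (M2). Subtracting $\bar\psi_j'(\bar w_j)=0$ from $\psi_j'(w_j)=0$ then gives exactly (10), so $w_j=\bar w_j+\delta_j$. This completes the induction.

Finally, raising a function away from its unique minimizer does not change that minimizer. □

**Lemma 3.3** *If there is a model of ratio $t$ with $Kt^4>|\theta|$, then there is a stable model.*

*Proof* Choose $K'<K$ larger than all the values in (M4) and such that $K't^4>|\theta|$. Let $(b_j)$ be given by Lemma 2.3 for $K'$. The matrices

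$$A_j=\begin{pmatrix}K'-1&b_j\\b_j&K'-1\end{pmatrix}-\nabla^2F(\bar p_j)$$

are bounded and have nonnegative diagonal entries.

Reduce $\varrho$ so that $\varrho<(1-t^2)/2$. For distinct indices $l,l'$ of the same parity we have $|\bar w_l-\bar w_{l'}|\ge(1-t^2)t^{\min\{l,l'\}}$. Hence the balls $B_i=B(\bar p_i,\varrho t^i)$ are disjoint, and $B_i$ meets $\Lambda_j$ only if $i\in\{j-1,j\}$. Define

$$\tilde F(z)=F(z)+\frac12\sum_{j\ge1}\chi\Big(\frac{\|z-\bar p_j\|}{\varrho t^j}\Big)\big\langle A_j(z-\bar p_j),z-\bar p_j\big\rangle.$$

By Lemma 2.2, the Hessian of $\tilde F$ on $B_j$ is within $O(\epsilon)$ of a convex combination of $\nabla^2F(\bar p_j)$ and $\nabla^2F(\bar p_j)+A_j$, uniformly in $j$. It is therefore bounded, and (M4) holds for small $\epsilon$. The added sum is $O(\varrho^2\|z\|^2)$ and its gradient is $O(\|z\|)$, so (M1) holds for small $\varrho$. Property (M2) holds on smaller balls.

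Each ball that meets $\Lambda_j$ is centered on that line, and the line is parallel to an axis. The added sum is therefore nonnegative on $\Lambda_j$. It vanishes at $\bar p_j$, so (M3) persists.

For $\tilde F$, recurrence (10) is the recurrence of Lemma 2.3 with $K'$ in place of $K$. Since $(|\theta|/K')^{1/4}<t$, the new model is stable. □

### 3.3 Construction of attracting maximizers

Let $\xi$ be the root of

$$\kappa\xi^2-(1+\theta)\xi+\theta=0\tag{12}$$

that lies strictly between $0$ and $\operatorname{sign}\theta$. By (A2), the polynomial has opposite signs at these two endpoints. So the root is unique, simple and continuous in $\kappa$. For $\kappa=0$ we have $\xi=\theta/(1+\theta)$.

**Lemma 3.4** *A stable model exists if $\theta>0$ and $K>K_*$, and also if $K>|\theta|/\xi^2$. If $K>\kappa+2|\theta|/\xi^2$, there is a stable model with $F$ semialgebraic.*

*Proof* Let $\kappa<\kappa'<\min\{1,K\}$ and $|\gamma|<1-\kappa'$, and consider the negative definite form

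$$F_0(x,y)=-\frac{1-\kappa'}2(x^2+y^2)+\gamma xy.$$

Its subproblems have second derivative $\kappa'>0$. Thus a sequence with $|\bar w_j|=t^j$ and constant ratio $\bar w_{j+2}/\bar w_j$ gives a model as soon as

$$\kappa'\bar w_j+\gamma\bar w_{j-1}=(1+\theta)\bar w_{j-2}-\theta\bar w_{j-4}.\tag{13}$$

*Case 1: $\theta>0$ and $K>K_*$.* For $\bar w_j=t^j$, equation (13) reads $\kappa't^4+\gamma t^3-(1+\theta)t^2+\theta=0$. At $(\kappa',\gamma)=(\kappa,1-\kappa)$, this polynomial equals

$$(t-1)(\kappa t^3+t^2-\theta t-\theta),$$

which changes sign at $q$. Nearby admissible parameters therefore give a root $t$ so close to $q$ that $Kt^4>\theta$. Apply Lemma 3.3.

*Case 2: $K>|\theta|/\xi^2$.* Take $\gamma=0$, and let $\xi'$ be the root of (12) with $\kappa'$ in place of $\kappa$. Put

$$t=|\xi'|^{1/2},\qquad\bar w_0=1,\qquad\bar w_1=t,\qquad\bar w_{j+2}=\xi'\bar w_j.$$

Then (13) holds, and $Kt^4>|\theta|$ for $\kappa'$ near $\kappa$. Apply Lemma 3.3.

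*Case 3: $K>\kappa+2|\theta|/\xi^2$.* Start from the quadratic model of Case 2, and put $\tau=\theta/\xi'^2$. Choose $\kappa'$ and $K'$ so that $\kappa'+2|\tau|<K'<K$. The ratios $a_j=\bar w_j/\bar w_{j-1}$ have period two and modulus $t$. For $j=1,2$ and small $\varrho>0$, define

$$\Phi_j([u,v]_j)=\frac{K'-\kappa'}2\,\chi\Big(\frac{|u-a_jv|}{\varrho|v|}\Big)(u-a_jv)^2,$$

with value zero when $v=0$. Let $F=F_0+\Phi_1+\Phi_2$.

This function is semialgebraic, even, homogeneous of degree two, and $C^2$ off the origin. The lines $x=a_1y$ and $y=a_2x$ are distinct, because $a_1a_2=\xi'\ne1$. For small $\varrho$, the supports of $\Phi_1$ and $\Phi_2$ thus meet only at the origin. Both functions are nonnegative, vanish at every $\bar p_j$, and are $O(\varrho^2\|z\|^2)$. This gives (M1)-(M3). In the variables $(u,v)$, differentiation gives

$$\nabla^2\Phi_j=(K'-\kappa')\,\chi\begin{pmatrix}1&-a_j\\-a_j&a_j^2\end{pmatrix}+O(\epsilon).$$

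Since $a_j^2<1$, property (M4) holds for small $\epsilon$.

In (10) we now have $\bar\psi_j''(\bar w_j)=K'$ and $F_{xy}(\bar p_j)=-(K'-\kappa')a_j$. Write $\delta_j=\rho_j\bar w_j$ and $\sigma_j=\rho_j-\rho_{j-1}$. Since $(1+\theta)/\xi'=\kappa'+\tau$, recurrence (10) becomes

$$K'\sigma_j=-\kappa'\sigma_{j-1}+\tau(\sigma_{j-2}+\sigma_{j-3}).$$

As $\kappa'+2|\tau|<K'$, the numbers $\sigma_j$ decay geometrically. Hence $(\rho_j)$ is bounded and the model is stable. □

**Remark 3.1** For $\theta<0$ we have $|\theta|/\xi^2\le\frac{25}{16}K_*$, or equivalently $q^2/|\xi|\le5/4$. This is clear if $|\xi|\ge q^2$. Otherwise (12) gives

$$|\theta|/|\xi|=1-|\theta|+\kappa|\xi|\le1-|\theta|+\kappa q^2.$$

Multiplying by $q^2/|\theta|=(1+q)/(1+\kappa q)$, we obtain

$$\frac{q^2}{|\xi|}\le1+\frac{(1-\kappa)q(1-q)}{1+\kappa q}\le\frac54.$$

To reach $K_*$ itself with the sign used in [4], we replace the quadratic form by a spiral of wells.

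**Lemma 3.5** *If $\kappa=0$, $-1/5\le\theta<0$ and $K>K_*$, then a stable model exists.*

*Proof* Here $q<0.56$ and $K_*=1/(q^2(1+q))>2$. Fix $h$ with $K_*<1+h<K$. Then $h>1$, and $h>5/3$ if $q\le1/2$. By Lemma 3.3, it suffices to construct a model of ratio $t$ for each $t<q$ sufficiently close to $q$. Note that $t^4<0.1$.

*Step 1: the trajectory.* Let $\bar w_0=1$, $\bar w_1=t$ and $\bar w_{j+2}=-t^2\bar w_j$ for $j\in\mathbb Z$. Put $o_j=[\bar c_j,\bar w_{j-1}]_j$ and $\gamma=-\bar c_1$. The similarity $\Sigma(x,y)=(ty,-tx)$ maps $\bar p_j,\Lambda_j,o_j$ to $\bar p_{j+1},\Lambda_{j+1},o_{j+1}$. For $z=(x,y)\in\Lambda_j$, the distance $\|z-o_j\|$ is $|x+\gamma y|$ if $j$ is odd and $|y-\gamma x|$ if $j$ is even. Set

$$s_1=t+\gamma=\frac{(1+t^2)(t^2-|\theta|)}{t^3},\qquad s_2=1-\gamma t=\frac{|\theta|(1+t^2)}{t^2}.$$

At $t=q$, both numbers equal $(1+q^2)/(1+q)$, and $\gamma=(1-q)/(1+q)$. For $t<q$ we have $t^2<|\theta|(1+t)$, that is, $s_1<s_2$. Put

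$$s=\Big(\frac{s_1^2+s_2^2}2\Big)^{1/2},\qquad\Delta=\frac{s_2^2-s_1^2}4.$$

For $t$ near $q$ we thus have $0<\gamma<1$, $0<s_1<s_2<1$ and $0<\Delta<0.2$.

*Step 2: one well.* In the coordinates $(X,Y)=z-\bar p_1=(x-t,y-1)$, define

$$P(z)=-\frac{s^2}2-s_1X-s_2Y+\frac h2(X^2+Y^2).$$

On $\Lambda_j$, the sum $P(z)+\frac12\|z-o_j\|^2$ equals

$$\begin{aligned}&-\Delta-(s_2-\gamma s_1)Y+\tfrac12(X+\gamma Y)^2+\tfrac h2(X^2+Y^2)&&\text{for odd }j,\\&\phantom{-}\Delta-(s_1+\gamma s_2)X+\tfrac12(Y-\gamma X)^2+\tfrac h2(X^2+Y^2)&&\text{for even }j.\end{aligned}$$

On $\Lambda_1$ this is $-\Delta+\frac{1+h}2X^2$. On the other odd lines, $Y\le-0.9$ or $Y\ge9$. On the even lines, $X\le0$ or $X\ge t^{-3}-t>4$. Since $0<s_2-\gamma s_1<1$, $0<s_1+\gamma s_2<2$ and $h>1$, we conclude that

$$P(z)+\tfrac12\|z-o_j\|^2\ge\Delta,\qquad z\in\Lambda_j,\quad j\ne1.\tag{14}$$

*Step 3: the wells are disjoint.* The set $\mathcal D=\{P\le0\}$ is a disc with center $\bar p_1+(s_1,s_2)/h$ and squared radius $2a^2+sa$, where $a=s/h$. At $t=q$, the squared norm of the center minus twice the squared radius is

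$$1+q^2+2a(1+q-s)-2a^2>1-2a(a-q)>0.$$

The last inequality holds because $a<3/5$ if $q\le1/2$, and $a<1$ otherwise.

Thus, for $t$ near $q$, the radius is less than $1/\sqrt2$ times the norm of the center. So $\mathcal D$ lies in a sector of opening less than $\pi/2$ with vertex at the origin. It also lies in an annulus whose radii have ratio $(\sqrt2-1)/(\sqrt2+1)>t^4$. As $\Sigma$ is a quarter turn followed by scaling by $t$, the discs $\Sigma^i\mathcal D$, $i\in\mathbb Z$, are pairwise disjoint.

*Step 4: the function.* Take a concave piecewise polynomial $C^2$ function $\Theta$ with $\Theta(r)=r+\Delta/4$ for $r\le-\Delta/2$ and $\Theta(r)=0$ for $r\ge0$. Then $0\le\Theta'\le1$ and $\min\{r,0\}\le\Theta(r)\le0$. Define

$$F_0(z)=t^{2i}\,\Theta(P(\Sigma^{-i}z))\quad\text{on }\Sigma^i\mathcal D,\qquad F_0=0\quad\text{elsewhere}.$$

We have $F_0\circ\Sigma=t^2F_0$. Off the origin, $F_0$ is $C^2$, and its Hessian is bounded and at most $hI$.

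Consider $\psi(x)=F_0(x,1)+\frac12(x+\gamma)^2$, the subproblem on $\Lambda_1$.

- Outside the discs, $\psi=\frac12(x+\gamma)^2$.
- On $\Sigma^i\mathcal D$ with $i\neq0$, (14) gives $\psi\ge t^{2i}\Delta$, which is at least a fixed positive multiple of $1+x^2$.
- On the part of $\mathcal D$ where $P>-\Delta/2$, we have $\psi\ge-\Delta/4$.
- On the rest of $\mathcal D$, which contains a neighborhood of $\bar p_1$, we have $\psi=-\frac34\Delta+\frac{1+h}2(x-t)^2$.

Thus $\psi$ grows quadratically at infinity and has a unique, nondegenerate minimum at $t$. This proves (M3) for $j=1$, and by scaling for all $j$.

It remains to make the maximum strict. Take $\varrho$ so small that $P<-\Delta/2$ on $B(\bar p_1,\varrho t)$, and put

$$F(z)=F_0(z)-\epsilon'\|z\|^2\Big(1-\sum_{i\in\mathbb Z}\chi\Big(\frac{\|z-\bar p_i\|}{\varrho t^i}\Big)\Big).$$

Then $F\circ\Sigma=t^2F$ and $F<0$ off the origin, which gives (M1). The subtracted term vanishes near each $\bar p_i$, and its Hessian is $O(\epsilon')$. Hence (M2)-(M4) hold for small $\epsilon'>0$. □

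**Theorem 3.2** (Attraction) *Let $n=m=1$. Assume (A2) and one of the following conditions:*

- (a) $\theta>0$ *and* $K>K_*$;
- (b) $-1/5\le\theta<0$, $\kappa=0$ *and* $K>K_*$;
- (c) $\theta<0$ *and* $K>|\theta|/\xi^2$, *which holds in particular if* $K>\frac{25}{16}K_*$;
- (d) $K>\kappa+2|\theta|/\xi^2$.

*Let $S\subset\mathbb R^4$ be a compact set of initial pairs on which $y_0\ne0$. Then there is a coercive function $L$ satisfying (A1), of class $C^2$ off the origin and semialgebraic in case (d), such that:*

- (i) *the origin is a strict local maximizer at which (A3) holds;*
- (ii) *$L$ is a KL function, and so is (4) for every $m_1>0$;*
- (iii) *every sequence generated by (2)-(3) from $S$ converges to the origin, and $L(z_k)$ is strictly increasing for $k\ge3$.*

*If $K>1$, there is also such a function for which the bounds in (A3) hold on the whole plane, with some nonempty open set in place of $S$.*

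*Proof* Lemmas 3.4 and 3.5 provide a stable model $F$, which is semialgebraic in case (d). Replacing $L$ by $\sigma^2L(\cdot/\sigma)$ dilates all trajectories by $\sigma$ and preserves the curvature bounds. We may therefore assume that $|y_0|\ge1$ on $S$.

We first build a term that steers the first four updates. Let $\pi_i(z)$ be $x$ for odd $i$ and $y$ for even $i$, and let $\omega(r)=r^2/(1+r^2)$. For $i=0,\dots,3$, let $\phi_i$ be a semialgebraic $C^2$ function of $\pi_i(z)$ with values in $[0,1]$, equal to $1$ when $|\pi_i|\ge t^i$ and to $0$ when $|\pi_i|\le t^{i+1}$. Define

$$W_i=3-i+\omega(\pi_{i+1}-\bar w_{i+1}),\qquad U_4=0,\qquad U_i=\phi_iW_i+(1-\phi_i)U_{i+1}.$$

The function $U=U_0$ is nonnegative and Lipschitz. It vanishes on the rectangle $\Pi=\{|x|\le t^4,\ |y|\le t^3\}$.

Let $v=\bar w_i$ if $1\le i\le3$, and let $v$ be any number with $|v|\ge1$ if $i=0$. On the line $\pi_i=v$ we have $\phi_i=1$, so $U$ is a convex combination of $W_0\ge\dots\ge W_i$. At the point $[\bar w_{i+1},v]_{i+1}$, all $\phi_l$ with $l<i$ vanish, so $U=3-i$ there. Consequently,

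$$U([u,v]_{i+1})\ge U([\bar w_{i+1},v]_{i+1})+\omega(u-\bar w_{i+1}),\qquad u\in\mathbb R.\tag{15}$$

For a large constant $M$, put

$$L(z)=F(z)+\max\{\|z\|^2-2,\,0\}^3+M\,U(z).$$

This function is coercive and has the stated regularity. Moreover, $L\ge F$, with equality on $\Pi$. So (i) follows from (M1) and (M4).

We claim that $w_j\to\bar w_j$ as $M\to\infty$ for $j=1,\dots,4$, uniformly over $S$ and over all choices of minimizers. Suppose that this holds for the earlier indices. Then $c_j$ and $w_{j-1}$ stay bounded. Since $L-MU$ is bounded below, the inequality $\psi_j(w_j)\le\psi_j(\bar w_j)$ gives

$$U(p_j)\le U([\bar w_j,w_{j-1}]_j)+O(1/M).$$

By (15) and the Lipschitz continuity of $U$,

$$\omega(w_j-\bar w_j)\le O(1/M)+O(|w_{j-1}-\bar w_{j-1}|),$$

where the last term is absent for $j=1$. This proves the claim.

Fix $\eta>0$ so small that (11) implies $p_j\in\Pi$ for $j\ge5$. For large $M$, Lemma 3.2 with $i=4$ applies to every sequence started in $S$. Hence $z_k\to0$. By (M1) and (M2), $F(\bar p_{2k})=-at^{4k}$ for some $a>0$. Thus $L(z_k)=-(a+O(\eta))t^{4k}$ uniformly for $k\ge3$. For small $\eta$ these values are strictly increasing, which proves (iii).

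We check (ii) in the original variables. Where $z\ne0$, both $L$ and $H$ are locally semialgebraic. At the origin, the KL condition for $L$ is vacuous. The points $(0,z')$ with $z'\ne0$ are not critical for $H$. Near $(0,0)$ we have

$$H(z,z')\le m_1\|z-z'\|^2\le\frac{\|\nabla H(z,z')\|^2}{4m_1},$$

which is the KL inequality with $\varphi(s)=\sqrt{s/m_1}$.

Finally, let $K>1$ and $0<h<K-1$, and take instead

$$L(z)=\chi(\|z\|/\varrho)F(z)+\big(1-\chi(\|z\|/\varrho)\big)\frac h2\|z\|^2.$$

This function is coercive, and $L\ge F$. By (M4) and Lemma 2.2, the bounds in (A3) hold everywhere if $\epsilon$ is small. For large $\varrho$ we have $L=F$ on $B(0,3)$. Lemma 3.2 with $i=0$ supplies the open set, and the other properties follow as before. □

**Remark 3.2** Let $\lambda=\mu$ and $-1/2<\theta<0$. The functions in Theorem 3.2 satisfy every hypothesis of [4, Theorem 3.1]. Suppose that $z_{-1}=z_0$ is drawn from a given absolutely continuous distribution. For each $\epsilon>0$, case (d) gives a semialgebraic $L$ on which the method converges to a strict local maximizer with probability at least $1-\epsilon$.

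Part (iii) also shows that the assertion in [4, Lemma 3.1] that $L(z_k)$ decreases is not correct. The inequality displayed in that lemma, on which the convergence proof in [4] relies, is not affected.

The two theorems give the following statement for the customary step size.

**Corollary 3.1** *Consider the functions satisfying (A1) for which $\nabla_xL(\cdot,y)$ and $\nabla_yL(x,\cdot)$ are $\ell$-Lipschitz for all $x,y$, and let $\lambda=\mu=1/\ell$. Let $q_0>0$ solve $2q_0^2(1+q_0)=1$, and put $\theta_0=2q_0^4\approx0.204$.*

- (i) *If $0<|\theta|<\theta_0$, then for each such function almost every initial pair avoids all strict local maximizers.*
- (ii) *If $\theta_0<\theta<1/2$ or $-1/2<\theta<\sqrt3-2$, then some such function on $\mathbb R^2$ has a strict local maximizer that attracts a nonempty open set of initial pairs.*

*Proof* For these functions (A3) holds everywhere with $\kappa=0$ and $K=2$. The number $K_*=1/(q^2(1+q))$ decreases in $|\theta|$ and equals $2$ at $\theta_0$. Theorem 3.1 gives (i).

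For $\theta>\theta_0$ we have $K_*<2$. For $-1/2<\theta<\sqrt3-2$ we have $|\theta|/\xi^2=(1+\theta)^2/|\theta|<2$. Both inequalities persist for small $\kappa>0$. The last assertion of Theorem 3.2, with $K=2$, gives an example with $|L_{xx}|,|L_{yy}|\le\ell$ off the origin. This proves (ii). □

## 4 Conclusion

Under the hypotheses of [4], convergence to a critical point cannot be improved to almost sure avoidance of strict local maximizers. This remains so for arbitrarily small nonzero inertia and for coercive semialgebraic functions with locally Lipschitz gradient.

For constant parameters and objectives satisfying (A1), the bound $K<K_*$ restores avoidance for almost every pair $(z_{-1},z_0)$. The threshold behaves like $1/|\theta|$ as $\theta\to0$. It is exact for $\theta>0$, and for $-1/5\le\theta<0$ when $\kappa=0$.

For the other negative parameters we have located the threshold only between $K_*$ and $\frac{25}{16}K_*$. We also leave open the case $K=K_*$ and the exact threshold within the class of semialgebraic functions.
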